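# Monitoring Hidden Unfairness under Partial Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker that alternates between oppositely biased regimes can be fair on average and unfair at every moment. We determine when, and how fast, the fairness of the hidden regimes can be monitored from one trace. In our model, a time-homogeneous Markov chain moves among countably many regimes, unaffected by the observations. Each regime emits independent symbols from its own unknown distribution on a finite alphabet. The monitor knows only that the regime changes with probability at most $\eta$ per step.

If $\eta<1/2$, the average along the run of every continuous function of the current hidden distribution can be monitored with vanishing error. This needs no stationarity, mixing-time bound or bound on the number of regimes. If $\eta\ge1/2$, only affine functions can be so monitored. For $0<\eta<1/2$ and every non-affine polynomial, the optimal error after $t$ steps is $t^{-(1-2\eta)/(2-2\eta)}$, up to logarithmic factors. For any continuous function, $\eta$ bounded away from $1/2$ and large $t$, the optimal error is the function's distance from the polynomials of degree $\Theta(\log t/\sqrt\eta)$, up to a polynomially small term. As a by-product, for $\eta<1/2$ the law of the observations determines the law of the hidden sequence of distributions, even with infinitely many regimes.

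## 1 Introduction

A fairness monitor watches the decisions of a deployed system and maintains a confidence interval for a measure of its bias [2,14]. An outside auditor rarely sees the full state of that system. Henzinger, Kueffner and Mallik [16] therefore modeled it as a partially observed Markov chain (POMC). Assuming a stationary start and a known mixing time, they built monitors for bounded specification expressions (BSEs), which are arithmetic combinations of expected values of functions of a few consecutive observations.

They also noticed a phenomenon peculiar to partial observation: unfair components can add up to a fair whole [16, Ex. 2]. A bank may alternate between two scoring models, each favoring a different group. Its overall demographic parity can then be zero, although every applicant faces a biased procedure. An auditor would like to know the average *size* of the bias. This is a nonlinear function of the hidden state, and it is not a BSE.

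In general this quantity cannot be monitored, because two opposite coins chosen afresh at every step look exactly like one fair coin. We show that this example lies on a sharp boundary. It keeps the current coin with probability exactly $1/2$, and any larger uniform lower bound on that probability makes hidden unfairness monitorable.

We consider systems with countably many hidden regimes. The regime follows a time-homogeneous Markov chain of its own and changes with probability at most $\eta$ per step. Given the regimes, the observations are independent, and the one at time $s$ has distribution $P_s$ on a finite alphabet. For a continuous function $g$, the monitor must enclose $\frac1t\sum_{s\le t}g(P_s)$ at all times $t$, knowing only $\eta$. We prove three results.

1. **The threshold.** For $\eta<1/2$, every continuous $g$ can be monitored with vanishing error. For $\eta\ge1/2$, only affine $g$ can, and these are exactly the unary atoms of BSEs (Thms. 2 and 3).

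2. **The exponent.** For $0<\eta<1/2$, every polynomial $g$ can be monitored with error $t^{-\alpha(\eta)}$ up to logarithmic factors, where
$$\alpha(\eta)=\frac{1-2\eta}{2-2\eta}.$$
No non-affine $g$ admits a better exponent (Thms. 1 and 4). In particular, the exponent does not depend on the degree.

3. **All continuous properties.** For $\eta$ bounded away from $1/2$ and $t\ge\eta^{-O(1)}$, the optimal error is the distance of $g$ from the polynomials of degree $\Theta(\log t/\sqrt\eta)$, up to an additive $t^{-\Omega(1)}$ (Thms. 2 and 5). For the mean absolute demographic disparity it is $\Theta(\sqrt\eta/\log t)$.

Optimality is meant in the worst case over the systems. The lower bounds already hold for finite, stationary, rapidly mixing systems. The upper bounds need none of these properties, since they concern the run observed so far. To estimate a stationary value instead, as in [16], one adds a term depending on the mixing time (Cor. 2).

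The monitors rest on the following idea. A monitor can make the regime appear to switch *faster* by randomly skipping observations. The resulting statistics are analytic in the skipping rate. We continue them to a negative rate, at which the regime does not switch at all. That rate lies inside the domain of analyticity when $\eta<1/2$. All proofs are in the appendices.

### 1.1 Related Work

Fairness monitoring began with Albarghouthi and Vinitsky [2] and was extended to Markov chains in [14] and to POMCs in [16]. The later accounts [6,15] add time-uniform guarantees. For hidden Markovian dynamics, they treat expectations of functions of the observations. These include the average hidden bias, but not its average size.

A finite hidden Markov model is identifiable generically [4], and also when its transition matrix has full rank and its emissions are linearly independent [12]. Alexandrovich, Holzmann and Leister [3] need only distinct emissions and an ergodic transition matrix of full rank. Their argument uses windows whose length grows with the number of states. Rates for finitely many states are studied, for instance, in [1,20]. General state spaces have been treated for real observations with additive noise [13]. Infinite models with boosted self-transitions are widely used in practice [11]. We know of no earlier worst-case identifiability theorem or minimax rate for them over a finite alphabet.

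The closest statistical problem is learning a population of coins, each tossed a known number of times [22,23]. There the learner is told which tosses share a coin. Here the changes of regime are hidden, and successive regimes are dependent. Our Lemma 2(a) is a multivariate form of a coefficient bound in [23]. Lower bounds by moment matching go back to [5,17].

Adding noise in order to extrapolate to its absence is the idea of SIMEX [8]. Our complex analysis follows the work of Moitra and Saks [18] and of Polyanskiy, Suresh and Wu [21] on lossy population recovery. In particular, the function $\Psi$ in App. C is the extremal function of the three-lines argument on horodisks used in [21]. Analytic continuation of gapped subword counts also appears in trace reconstruction [7]. What we add is the continuation of an unknown transition operator to the identity, and a construction that realizes the extremal function by actual hidden chains.

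## 2 Preliminaries

### 2.1 Notation

Fix a finite alphabet $\Sigma$ of size $d\ge2$, and let $\Delta$ be the simplex of distributions on it. For functions, $\|\cdot\|$ is the supremum norm. For matrices, $\|U\|=\sup_q\sum_{q'}|U_{qq'}|$. For signed measures, it is the total variation norm.

For continuous $g\colon\Delta\to\mathbb R$, let $E_m(g)$ be the least value of $\|g-f\|$ over polynomials $f$ of degree at most $m$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 Randomized Event Generators: Switching POMCs

A *switching POMC*, or *system*, is a tuple $\mathcal M=(Q,M,\lambda,\Sigma,e)$. Here $Q$ is a countable set of *regimes*, $M$ is a stochastic matrix on $Q$, $\lambda$ is an initial distribution, and $e\colon Q\to\Delta$.

The regimes $X_1,X_2,\dots$ form the Markov chain given by $\lambda$ and $M$. We write $P_t=e(X_t)$. Conditionally on all regimes, the observations $W_t$ are independent and $W_t\sim P_t$. This is a POMC in the sense of [16], with state $(X_t,W_t)$.

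**Example 1 (Lending).** Let $\Sigma=\{A,B\}\times\{Y,N\}$ record the group of an applicant and the decision of a bank. A regime consists of the scoring model in use and the current population of applicants. The auditor does not know what the regimes are, how many there are, or when they change.

### 2.3 Monitors

After reading $W_1\dots W_t$, a monitor outputs an interval $[\hat g_t-\varepsilon_t,\hat g_t+\varepsilon_t]$. The *radius* $\varepsilon_t$ is a deterministic function of $t$. When counting resources, we treat arithmetic on reals as unit cost and weights that do not depend on the data as precomputed.

## 3 Monitoring Hidden Fairness Properties

### 3.1 Role of the Switching Probability

**Example 2 (Two coins [16]).** Two coins show heads with probabilities $0.9$ and $0.1$, and one is chosen uniformly at each step. The observations are independent fair tosses. No monitor can tell this system from a single fair coin.

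If the chosen coin tends to stay, consecutive tosses become correlated. This correlation alone does not reveal the size of the bias, because it also depends on the unknown dynamics. We will see that the following assumption suffices when $\eta<1/2$.

**Assumption 1.** For a known $\eta\in(0,1)$, we have $M_{qq}\ge1-\eta$ for all $q\in Q$.

Let $\mathcal S_\eta$ be the class of systems satisfying Assump. 1. Example 2 belongs to $\mathcal S_{1/2}$.

### 3.2 Hidden Atoms

A *hidden atom* of arity $n$ is a continuous function $g\colon\Delta^n\to\mathbb R$. Its *run value* at time $t\ge n$ is
$$g_t=\frac1N\sum_{s=1}^{N}g(P_s,\dots,P_{s+n-1}),\qquad N=t-n+1 .$$
For a stationary system, its *stationary value* is $g(\mathcal M)=\mathbb E\,g(P_1,\dots,P_n)$.

A BSE atom $f\colon\Sigma^n\to\mathbb R$ has the same stationary value as the hidden atom $(p_1,\dots,p_n)\mapsto\mathbb E_{p_1\otimes\dots\otimes p_n}f$. Thus BSE atoms correspond to the hidden atoms that are affine in each argument.

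**Example 3 (Hidden group fairness).** In Ex. 1, write $p(A)=p(A,Y)+p(A,N)$, and likewise for $B$. The polynomial
$$g_{\rm sq}(p)=\big(p(A,Y)\,p(B)-p(B,Y)\,p(A)\big)^2$$
vanishes exactly when the decision is independent of the group. Its run value is zero only if every regime used so far was fair. For a fixed $\gamma_0\in(0,1/2]$, the Lipschitz atom
$$g_{\rm abs}(p)=\left|\frac{p(A,Y)}{\max(p(A),\gamma_0)}-\frac{p(B,Y)}{\max(p(B),\gamma_0)}\right|$$
is the absolute demographic disparity whenever both groups have probability at least $\gamma_0$.

### 3.3 Problem Statement

**Problem 1.** Given $g$, $\eta$ and $\delta\in(0,1)$, design a monitor of small radius that is *$\delta$-sound*: for every system in $\mathcal S_\eta$,
$$\mathbb P\big(\forall t\ge n:\ |\hat g_t-g_t|\le\varepsilon_t\big)\ge1-\delta .$$

For lower bounds we use a weaker requirement. Let $\varepsilon_t^*(g,\eta)$ be the infimum of all $\varepsilon$ for which some function $\hat g$ of $W_1\dots W_t$ satisfies $\mathbb P(|\hat g-g_t|\le\varepsilon)\ge2/3$ on every system in $\mathcal S_\eta$. Every $\delta$-sound monitor with $\delta\le1/3$ has $\varepsilon_t\ge\varepsilon_t^*$.

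## 4 Construction of the Monitor

### 4.1 Point Estimators for the Atoms

An *$(L,B,\beta)$-estimator* of $g$ is a function $G\colon\Sigma^L\to[-B,B]$, with $L\ge n$, such that
$$\big|\mathbb E\big[G(W_1\dots W_L)-g(P_1,\dots,P_n)\mid X_1=q\big]\big|\le\beta$$
for every system in $\mathcal S_\eta$ and every starting regime $q$.

Let $g$ be a polynomial of degree at most $r_i\ge1$ in its $i$-th argument. Multiplying monomials by powers of $\sum_\sigma p_i(\sigma)=1$ makes $g$ homogeneous in each argument. Hence $g(p_1,\dots,p_n)$ is the expectation of some function $b$ of $r_1$ samples from $p_1$, followed by $r_2$ samples from $p_2$, and so on, all independent.

Call the link between two consecutive samples *frozen* if they belong to the same argument. There are $r=\sum_i(r_i-1)$ frozen links. If $r=0$, then $b$ is an $(n,\|b\|,0)$-estimator for every $\eta$.

Otherwise, we would like no time to pass across a frozen link, but a monitor can only let one or more steps pass. For $j\in\{1,2,\dots\}^r$, let $b_j$ apply $b$ to a subsequence of the observations. The subsequence starts at position 1, advances by $j_i$ across the $i$-th frozen link, and advances by 1 across every other link.

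The role of $\eta<1/2$ is now visible. Since $\|I-M\|\le2\eta<1$, the polynomials $I-(I-M)^k$ converge to $I$, and they involve only positive powers of $M$. So a pause can be simulated by a signed combination of real time steps.

The optimal rate needs better weights. For a parameter $x$, put $|j|=\sum_i j_i$ and
$$J=\Big\lceil\frac{x^3}{8\eta^2}\Big\rceil,\qquad \xi(z)=\frac{e^{x(z+1)+(z+1)^2}}{z+1},$$
$$\gamma(m)=\frac1{2\pi i}\int_{\operatorname{Re}z=-\frac12+\frac1x}\frac{z^{m-r}}{(1+z)^m}\,\xi(z)\,dz,\qquad G_x=\sum_{j\in\{1,\dots,J\}^r}\gamma(|j|)\,b_j .$$
The line is oriented upward, and $\gamma(m)$ is real by symmetry.

**Proposition 1.** Let $\eta<1/2$, let $g$ be a polynomial atom with $r\ge1$, and let $x\ge x_0=\max\{2,4\eta/(1-2\eta)\}$. Then $G_x$ is an $(L,B,\beta)$-estimator of $g$ with
$$L\le Cx^3,\qquad B\le Cx^re^{x/2},\qquad\beta\le Cx^re^{-x(1-2\eta)/(2\eta)},$$
where $C$ depends only on $\eta$, $n$, $r$ and $\|b\|$.

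For a general atom the degree must grow with time, so we need control of the dependence on $r$ and $\eta$. A second estimator, which extrapolates from real skipping rates, provides it.

**Proposition 2.** Fix $\eta_0<1/2$. There are $c,C$, depending only on $d$ and $\eta_0$, such that for all $\eta\le\eta_0$ and $T\ge\eta^{-C}$, every unary atom $g$ has an $(L,B,\beta)$-estimator with
$$L\le T^{1/8},\qquad B\sqrt L\le C\|g\|T^{3/8},\qquad\beta\le E_{c\log T/\sqrt\eta}(g)+C\|g\|T^{-c}.$$

### 4.2 The Atomic Monitor

Position $s$ belongs to *epoch* $k(s)=\lfloor\log_2s\rfloor$. Suppose that each epoch $k\ge0$ is assigned an $(L_k,B_k,\beta_k)$-estimator $G^{(k)}$.

**Algorithm 1.** Initialize $y\gets0$. On receiving $W_t$:

1. For every $s$ with $s+L_{k(s)}-1=t$, add $G^{(k(s))}(W_s\dots W_t)$ to $y$.
2. If $N=t-n+1\ge1$, output the interval with center $y/N$ and radius
$$\varepsilon_t=\frac1N\left[\sum_{s\le N}\beta_{k(s)}+\|g\|\max_{k\le k(N)}L_k+\sum_{k\le k(N)}(B_k+\|g\|)\sqrt{2L_k(2^k+L_k)\log\frac{2L_k(k+1)(k+2)}{\delta}}\right].\tag{1}$$

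**Proposition 3.** Algorithm 1 is $\delta$-sound.

**Theorem 1 (Solution of Prob. 1 for polynomial atoms).** Let $\eta<1/2$, and let $g$ be a polynomial atom of any arity, with $r$ frozen links. There is a $\delta$-sound monitor with
$$\varepsilon_t=O\Big(t^{-\alpha(\eta)}(\log t)^{r+2}\sqrt{\log(2/\delta)}\Big).$$
Its memory and its time per observation are polylogarithmic in $t$. The implied constants depend only on $g$ and $\eta$.

**Theorem 2 (Solution of Prob. 1 for continuous atoms).**

(a) If $\eta<1/2$, every hidden atom of any arity has a $\delta$-sound monitor with $\varepsilon_t\to0$.

(b) Fix $\eta_0<1/2$. There are $c,C$, depending only on $d$ and $\eta_0$, such that for $\eta\le\eta_0$ every unary atom has a $\delta$-sound monitor with
$$\varepsilon_t\le E_{c\log t/\sqrt\eta}(g)+C\|g\|\,t^{-c}\sqrt{\log(2/\delta)}\qquad\text{for all }t\ge\eta^{-C}.$$

**Corollary 1 (Identifiability).** Let $\eta<1/2$. If two systems in $\mathcal S_\eta$ give the same law to $(W_t)$, then they give the same law to $(P_t)$. If moreover, in each system, every regime is reachable and $e$ is injective, then the systems coincide up to renaming of regimes.

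### 4.3 The Complete Monitor

Monitors for several atoms combine by interval arithmetic and the union bound, exactly as in [2,16]. The stationary semantics of [16] is recovered as follows.

**Corollary 2.** Suppose that the regime chain is also irreducible and stationary, with mixing time at most a known $\tau$. Add $Cn\|g\|\sqrt{\tau\log(t/\delta)/t}$ to the radius of a $\delta$-sound monitor, where $C$ is absolute. Then, with probability at least $1-2\delta$, its interval contains $g(\mathcal M)$ at all times $t\ge2n$.

For fixed $\tau$, the added term is of lower order than the radius in Thm. 1.

**Remark 1 (Drift).** Let the transition matrix $M_s$ vary deterministically with time, always satisfying Assump. 1. Suppose that $\sum_{s<t}\|M_{s+1}-M_s\|\le v_t$ for known $v_t$. Algorithm 1 remains $\delta$-sound if $(B+\|g\|)L^2v_t/N$ is added to (1), where $B$ and $L$ are the largest $B_k$ and $L_k$ with $k\le k(N)$. In particular, the exponent of Thm. 1 is unchanged when $v_t=O(\sqrt t)$.

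## 5 Lower Bounds

In this section atoms are unary. Each lower bound is witnessed by two finite, irreducible, aperiodic, stationary systems, and it holds equally for estimating their stationary values. So the assumptions of [16] would not remove these limits.

**Theorem 3 (Threshold).** Let $\eta\ge1/2$. If $g$ is affine, it has a $\delta$-sound monitor with $\varepsilon_t\to0$. Otherwise, $\liminf_t\varepsilon_t^*(g,\eta)>0$.

**Theorem 4 (Optimality of the exponent).** Let $\eta<1/2$, and let $g$ be continuous and not affine. There is $c>0$ such that, for all large $t$,
$$\varepsilon_t^*(g,\eta)\ge c\,t^{-\alpha(\eta)}(\log t)^{-11}.$$
The witnessing systems have mixing time $O(\log t)$.

The difficulty is that an arbitrary monitor may use correlations of every order. We construct two systems whose observation laws, between regenerations, differ only through pairwise correlations. We then make those correlations nearly cancel at every positive lag, but not at lag zero.

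**Theorem 5 (Optimality of the degree).** There is $C$, depending only on $d$, such that for all $\eta\le1/2$, $t\ge\eta^{-C}$ and continuous $g$,
$$\varepsilon_t^*(g,\eta)\ge E_{C\log t/\sqrt\eta}(g)-7\|g\|t^{-1/3}.$$
The witnessing systems have mixing time at most $\lceil2/\eta\rceil$.

**Corollary 3.** Let $\eta\le\eta_0<1/2$.

(a) A unary atom $g$ can be monitored with polynomially decreasing radius if and only if $E_m(g)$ decreases geometrically in $m$.

(b) The optimal error for $g_{\rm sq}$ is $t^{-\alpha(\eta)}$ up to logarithmic factors.

(c) For $t\ge\eta^{-C}$, the optimal error for $g_{\rm abs}$ is $\Theta(\sqrt\eta/\log t)$. The constants depend only on $\eta_0$, $\gamma_0$ and the fixed confidence level $\delta\le1/3$.

**Remark 2 (Feedback).** The requirement that observations do not influence the regime cannot simply be dropped. Let $\eta\le1/2$, $\kappa=\eta/(1-\eta)$ and $\Sigma=\{\pm1\}$. Take two regimes $u=\pm1$, where $u$ emits $\sigma$ with probability $(1+\kappa u\sigma)/2$. Let the regime flip with probability $\eta$ after emitting its own sign, and never otherwise.

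If $u$ is uniform given the past, it equals the new observation with probability $(1+\kappa)/2$. After the possible flip, this probability is $(1+\kappa)(1-\eta)/2=1/2$. By induction from a uniform start, the observations are independent fair tosses, although the coin in use is always biased.

## 6 Conclusion

When regimes evolve on their own and are kept with probability uniformly above one half, averaging does not conceal their unfairness. One trace then suffices to monitor every continuous property of the hidden distributions. The switching bound determines the optimal exponent for polynomial properties and the usable polynomial degree for all others.

The switching bound must come from knowledge of the system, since Ex. 2 shows that observations cannot confirm it. Our results are theoretical, and we have not optimized constants or implemented the monitors. The exact logarithmic factor in Thms. 1 and 4 is open. So is the best attainable accuracy under feedback.

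## A Proof of Claims in Sec. 4.1

### A.1 Continuation in the Skipping Rate

Fix a system in $\mathcal S_\eta$ with $\eta<1/2$, a starting regime $q$, and a function $b$ as in Sec. 4.1. Write $M=(1-\eta)I+\eta K$. By Assump. 1, $K$ is stochastic.

For complex matrices $U_1,\dots,U_r$ of finite norm, define $\Phi(U_1,\dots,U_r)$ as a sum over sequences of regimes that start at $q$ and have one regime per sample of $b$. The $i$-th frozen link contributes the corresponding entry of $U_i$, and every other link contributes that of $M$. The product of these entries is multiplied by the expectation of $b$ under independent emissions from the regimes. Then $\Phi$ is multilinear, and
$$|\Phi(U_1,\dots,U_r)|\le\|b\|\prod_i\|U_i\|.$$
Writing $\mathbb E_q$ for expectation given $X_1=q$, we have
$$\Phi(I,\dots,I)=\mathbb E_q\,g(P_1,\dots,P_n),\qquad\Phi(M^{j_1},\dots,M^{j_r})=\mathbb E_q\,b_j\quad(j_i\ge1).$$

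Define
$$R(z)=M\big((1+z)I-zM\big)^{-1}=M\big((1+\eta z)I-\eta zK\big)^{-1},\qquad F(z)=\Phi(R(z),\dots,R(z)),$$
and, for $\operatorname{Re}z>-1/2$,
$$\Gamma(z)=\frac1{|1+z|-|z|}=\frac{|1+z|+|z|}{1+2\operatorname{Re}z}.$$

The Neumann series in $K$ shows that $R$ is holomorphic on $\operatorname{Re}z>-1/(2\eta)$, with $\|R(z)\|\le\Gamma(\eta z)$. This half-plane contains $-1$, and $R(-1)=MM^{-1}=I$. Hence
$$|F(z)|\le\|b\|\,\Gamma(\eta z)^r,\qquad F(-1)=\mathbb E_q\,g(P_1,\dots,P_n).\tag{2}$$

On the smaller half-plane $\operatorname{Re}z>-1/2$, the Neumann series in $M$ gives $R(z)=\sum_{j\ge1}z^{j-1}(1+z)^{-j}M^j$. Therefore
$$F(z)=\sum_{j}\frac{z^{|j|-r}}{(1+z)^{|j|}}\,\mathbb E_q\,b_j .\tag{3}$$
The absolute values of these coefficients sum to $\Gamma(z)^r$. Those with some $j_i>J$ sum to at most $r\,|z/(1+z)|^J\,\Gamma(z)^r$.

### A.2 Proof of Prop. 1

Let $\Lambda_1$ be the line $\operatorname{Re}z=-\frac12+\frac1x$ and $\Lambda_2$ the line $\operatorname{Re}z=-\frac1{2\eta}+\frac1x$, both oriented upward. Write $y=\operatorname{Im}z$. Since $x\ge x_0$, the point $-1$ lies between the lines, at distance at least $c$ from each.

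Between the lines, $F$ grows at most polynomially in $|y|$ and $\xi$ decays like $e^{-y^2}$. The only pole of $\xi$ is at $-1$, with residue 1. Thus
$$F(-1)=\frac1{2\pi i}\int_{\Lambda_1}F\xi\,dz-\frac1{2\pi i}\int_{\Lambda_2}F\xi\,dz .$$

On $\Lambda_2$ we have $\Gamma(\eta z)\le Cx(1+|y|)$ and $|\xi(z)|\le Ce^{-x(1-2\eta)/(2\eta)}e^{-y^2}$. By (2), the second integral is at most $Cx^re^{-x(1-2\eta)/(2\eta)}$ in absolute value.

On $\Lambda_1$ we have $\Gamma(z)\le x(1+|y|)$ and $|\xi(z)|\le Ce^{x/2}e^{-y^2}$. By (3) and Fubini's theorem, the first term equals $\sum_j\gamma(|j|)\,\mathbb E_qb_j$, and
$$\sum_j|\gamma(|j|)|\le Cx^re^{x/2}.$$
This proves the bound on $B$.

It remains to truncate the sum. On $\Lambda_1$,
$$\Big|\frac z{1+z}\Big|^2=1-\frac2{x|1+z|^2}\le\exp\Big(-\frac2{x(1+y^2)}\Big).$$
By the inequality of arithmetic and geometric means,
$$\frac J{x(1+y^2)}+\frac{1+y^2}2\ge\sqrt{2J/x}\ge\frac x{2\eta}.$$
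So $|z/(1+z)|^Je^{-y^2}\le Ce^{-x/(2\eta)}e^{-y^2/2}$. The omitted weights therefore sum to at most $Cx^re^{x/2-x/(2\eta)}$, which is within the claimed bound on $\beta$. Finally, $L=n+rJ\le Cx^3$. ∎

### A.3 Proof of Prop. 2

**Lemma 1.** Let $\eta\le\eta_0<1/2$, let $r,J\ge1$ be integers, and let $f(p)=\mathbb E_{p^{\otimes(r+1)}}b$. Then $f$ has an $(L,B,\beta)$-estimator with
$$L\le Cr(J+\log r),\qquad B\le C^J\|b\|,\qquad\beta\le Ce^{C\eta r-cJ}\|b\|,$$
where $c,C$ depend only on $\eta_0$.

*Proof.* Use the variable $\zeta=\eta z/(1+\eta z)$, so that $R=(1-\zeta)M(I-\zeta K)^{-1}$. As a function of $\zeta$, $F$ is holomorphic in the unit disk. The point $z=-1$ becomes $\zeta=-\kappa$, where $\kappa=\eta/(1-\eta)<2\eta$. On the circle $|\zeta|=2\eta$,
$$|F|\le\|b\|\Big(\frac{1+2\eta}{1-2\eta}\Big)^r\le\|b\|e^{C\eta r}.$$

Let $h=(2\eta-\kappa)/4$, and take the nodes $\zeta_i=ih/J$ for $0\le i\le J$. Let $\ell_i$ be their Lagrange weights at $-\kappa$. Hermite's remainder formula on the circle gives
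$$\Big|F(-\kappa)-\sum_i\ell_iF(\zeta_i)\Big|\le\frac{2\eta}{2\eta-\kappa}\Big(\frac{\kappa+h}{2\eta-h}\Big)^{J+1}\|b\|e^{C\eta r}.$$
The first factor is at most $C$. The ratio in parentheses equals $(5-2\eta)/(7-6\eta)\le e^{-c}$. Since $\kappa/h=4/(1-2\eta)$,
$$\sum_i|\ell_i|\le\sum_i\frac{(J(\kappa+h)/h)^J}{i!\,(J-i)!}\le\big(2e(1+\kappa/h)\big)^J\le C^J .$$

Since $h\le\eta/4$, each node corresponds to a real $z_i\in[0,1]$. By (3), $F(\zeta_i)$ is then the average of $\mathbb E_qb_j$ over independent geometric gaps $j_1,\dots,j_r$. Each gap exceeds $J'$ with probability at most $2^{-J'}$.

Define the estimator as the $\ell_i$-combination of the corresponding averages of $b_j$, omitting all terms with a gap above $J'$. The omission adds at most $C^Jr2^{-J'}\|b\|$ to the bias. This is at most $e^{-J}\|b\|$ for a suitable $J'\le C(J+\log r)$. The window has length $1+rJ'$. ∎

**Lemma 2.** Let $m\ge0$ and $r\ge1$ be integers.

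(a) If $f$ is a polynomial on $\Delta$ of degree at most $m$ and $r\ge2m$, then $f(p)=\mathbb E_{p^{\otimes r}}b$ for some $b$ with $\|b\|\le(r+1)^de^{2m(m+d)/r}\|f\|$.

(b) If $f(p)=\mathbb E_{p^{\otimes r}}b$ with $\|b\|\le1$, then $E_m(f)\le Cr^{d-1}e^{-m^2/(4r)}$, where $C$ depends only on $d$.

*Proof.* Take inner products with respect to the uniform probability measure on $\Delta$. For a vector $j$ of letter counts summing to $r$, let $H_j(p)$ be its multinomial probability. There are $\omega=\binom{r+d-1}{d-1}\le(r+1)^d$ such vectors.

The Bernstein–Durrmeyer operator is $D\phi=\omega\sum_j\langle\phi,H_j\rangle H_j$. By [9], on the polynomials of degree $k$ that are orthogonal to all polynomials of lower degree, $D$ is multiplication by
$$\lambda_k=\prod_{i=0}^{k-1}\frac{r-i}{r+d+i}.$$
These numbers are non-increasing in $k$.

(a) Choose a polynomial $\phi$ of degree at most $m$ with $D\phi=f$. Then $\|\phi\|_2\le\|f\|/\lambda_m$, and
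$$1/\lambda_m\le\exp\sum_{i<m}\frac{d+2i}{r-i}\le e^{2m(m+d)/r}.$$
On words with letter counts $j$, set $b=\omega\langle\phi,H_j\rangle$. Then $\mathbb E_{p^{\otimes r}}b=D\phi(p)=f(p)$ and $\|b\|\le\omega\|\phi\|_2$.

(b) We may assume $m<r$. We have $f=\sum_jf_jH_j$ with $|f_j|\le1$. Let $\phi$ be $f$ minus its orthogonal projection onto the polynomials of degree at most $m$. By Cauchy–Schwarz,
$$\|\phi\|_2^2=\langle f,\phi\rangle\le\sum_j|\langle H_j,\phi\rangle|\le\langle D\phi,\phi\rangle^{1/2}\le\lambda_{m+1}^{1/2}\|\phi\|_2 .$$
Moreover, $\lambda_{m+1}\le\prod_{i\le m}(1-i/r)\le e^{-m^2/(2r)}$.

Markov's inequality on convex bodies [24] bounds the gradient of $\phi$ by $Cr^2\|\phi\|$. Hence $|\phi|\ge\|\phi\|/2$ on a set of measure at least $cr^{-2(d-1)}$, which gives $\|\phi\|\le Cr^{d-1}\|\phi\|_2$. The claim follows from $E_m(f)\le\|\phi\|$. ∎

*Proof of Prop. 2.* Put $\ell=c_1\log T$, with $c_1$ chosen below. The threshold $T\ge\eta^{-C}\ge2^C$ is chosen last, so we may assume $\ell\ge1$. Put $m=\lfloor\ell/\sqrt\eta\rfloor$ and $r+1=\lceil2\ell/\eta\rceil$.

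Let $f$ be a best approximation to $g$ of degree at most $m$, so that $\|f\|\le2\|g\|$. Lemma 2(a), with $r+1$ samples, represents $f$ by a function $b$ with
$$\|b\|\le C\|g\|(r+2)^de^{\ell}.$$

Apply Lemma 1 with $J=\lceil C_2\ell\rceil$. Since $\eta r\le2\ell$, a large enough $C_2$ makes the bias for $f$ at most $C\|b\|e^{-2\ell}$. Also $B\le C\|b\|e^{C_3\ell}$, where $C_2$ and $C_3$ do not depend on $c_1$.

Choose $c_1=1/(4C_3+4)$. Both $r$ and $L$ are polynomial in $\log T$ and $1/\eta$. So $(r+2)^dL\le T^{c_1/2}$ whenever $T\ge\eta^{-C}$ with $C$ large. It follows that $L\le T^{1/8}$ and $B\sqrt L\le C\|g\|T^{3/8}$. The bias for $g$ is at most $E_m(g)+C\|g\|T^{-c_1/2}$. ∎

## B Proof of Claims in Secs. 4.2 and 4.3

*Proof of Prop. 3.* Let $\mathcal F_s=\sigma(X_1,\dots,X_s,W_1,\dots,W_{s-1})$. For $s$ in epoch $k$, put
$$Z_s=G^{(k)}(W_s\dots W_{s+L_k-1})-g(P_s,\dots,P_{s+n-1}).$$
Then $|Z_s|\le B_k+\|g\|$, and $Z_s$ is $\mathcal F_{s+L_k}$-measurable. By the Markov property, $|\mathbb E[Z_s\mid\mathcal F_s]|\le\beta_k$.

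Split epoch $k$ into residue classes modulo $L_k$. Each class has at most $2^k/L_k+1$ elements. Along it, the variables $Z_s-\mathbb E[Z_s\mid\mathcal F_s]$ are martingale differences whose conditional range has length at most $2(B_k+\|g\|)$.

Apply the maximal Azuma–Hoeffding inequality to each class with failure probability $\delta/(L_k(k+1)(k+2))$. These probabilities sum to $\delta$ over all classes and epochs. Outside the failure events, the centered sum over every initial segment of epoch $k$ is bounded by the $k$-th summand of the last sum in (1).

At time $t$, the completed windows form an initial segment of each epoch. Their conditional means account for the first term in (1). At most $\max_{k\le k(N)}L_k$ positions $s\le N$ have incomplete windows, and they account for the second term. ∎

*Proof of Thm. 1.* If $r=0$, use $b$ in every epoch. Otherwise use $G_x$ in epoch $k$, with
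$$x=\max\Big\{x_0,\ \frac{\eta}{1-\eta}\log2^k\Big\}.$$
Write $\alpha=\alpha(\eta)$. Prop. 1 gives
$$L_k=O((k+1)^3),\qquad B_k=O\big((k+1)^r2^{(1/2-\alpha)k}\big),\qquad\beta_k=O\big((k+1)^r2^{-\alpha k}\big).$$
Substituting in (1) and summing over epochs gives the radius.

The monitor stores $O(\log^3t)$ observations and polylogarithmically many weights. Each step completes at most one window per epoch, and each window is a sum of $O(\log^{3r}t)$ terms. ∎

*Proof of Thm. 2.* (a) Choose polynomials $g^{(i)}$ with $\|g-g^{(i)}\|\le1/i$. Monitor $g^{(i)}$ by Thm. 1 with failure probability $\delta2^{-i}$, and widen its radius by $1/i$. At time $t$, output the narrowest of the first $t$ intervals. The union bound gives soundness, and $\limsup_t\varepsilon_t\le1/i$ for every $i$.

(b) Let $T_0$ be the threshold of Prop. 2. Use that proposition with $T=2^k$ when $2^k\ge T_0$, and use the $(1,0,\|g\|)$-estimator $0$ in earlier epochs. Let $t\ge T_0^2$.

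Positions $s\le2\sqrt t$ contribute $O(\|g\|/\sqrt t)$ to the first term of (1). All other positions lie in epochs with $2^k\ge\sqrt t$, so their bias is at most $E_{(c/2)\log t/\sqrt\eta}(g)+C\|g\|t^{-c/2}$. The remaining terms of (1) are $O(\|g\|t^{-1/8}\sqrt{\log(t/\delta)})$. Adjusting $c$ and $C$ proves the claim. ∎

*Proof of Cor. 1.* For every polynomial atom, Prop. 1 gives $\mathbb E\,g(P_1,\dots,P_n)=\lim_{x\to\infty}\mathbb E\,G_x$. If $r=0$, the expectation is simply $\mathbb E\,b$. In both cases it depends only on the law of the observations. Polynomials are dense in $C(\Delta^n)$, so the law of $(P_t)$ is determined.

If $e$ is injective, $(P_t)$ is a renaming of $(X_t)$. Its law determines $\lambda$ and the rows of $M$ at all reachable regimes. ∎

*Proof of Cor. 2.* We use Paulin's inequality [19]. For a chain with mixing time at most $\tau$ and a function with bounded differences $c_i$, a deviation of at least $u$ from the mean has probability at most $2\exp(-2u^2/(9\tau\sum_ic_i^2))$.

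As a function of $X_1,\dots,X_t$, the run value has $c_i\le2n\|g\|/N$ and mean $g(\mathcal M)$. Apply the inequality at each $t\ge2n$ with failure probability $\delta/(t(t+1))$. ∎

*Proof of Remark 1.* Given $\mathcal F_s$, compare the window starting at $s$ with the one generated by the constant matrix $M_s$. Their laws differ in $\ell_1$-norm by at most $L$ times the sum of $\|M_{i+1}-M_i\|$ over the window. Each increment is counted by at most $L$ completed windows. So the conditional means in the proof of Prop. 3 change by at most $(B+\|g\|)L^2v_t$ in total. The rest of that proof is unchanged. ∎

## C Proof of Claims in Sec. 5

### C.1 Restart Systems

A *$\theta$-restart system* is a finite stationary system with the following transition rule. At each step, with probability $\theta$ and independently of everything else, it *restarts* by drawing a regime from a fixed distribution. Otherwise it moves by a fixed stochastic matrix. Its mixing time is at most $\lceil2/\theta\rceil$.

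**Lemma 3.** Let $\mathcal M_\pm\in\mathcal S_\eta$ be $\theta$-restart systems whose laws of $W_1\dots W_t$ are at total variation distance at most $1/10$. Then
$$\varepsilon_t^*(g,\eta)\ge\tfrac12|g(\mathcal M_+)-g(\mathcal M_-)|-7\|g\|/\sqrt{\theta t}.$$
The same bound holds for estimating the stationary value.

*Proof.* The covariance of $g(P_s)$ and $g(P_{s+j})$ is at most $(1-\theta)^j\|g\|^2$. Hence $\operatorname{Var}g_t\le2\|g\|^2/(\theta t)$. By Chebyshev's inequality, $g_t$ is within $7\|g\|/\sqrt{\theta t}$ of the stationary value with probability at least $19/20$.

An estimator with error below the stated bound would therefore identify the system with probability at least $2/3-1/20$ in both cases. This is impossible, since $2(2/3-1/20)>1+1/10$. The same argument applies directly to the stationary value. ∎

To bound total variation distances, extend both systems to negative times. Reveal the restart times, and the observations back to the last restart at or before time 1. This can only increase the distance.

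The restart times have the same law in both systems. Given them, the revealed observations up to time $t$ form at most $t$ independent *blocks*, each beginning at a restart. Put
$$J=\lceil2\log t/\theta\rceil .$$
A block longer than $J$ ends with $J$ steps without a restart, at some time in $\{1,\dots,t\}$. This has probability at most $t(1-\theta)^J\le1/t$. So it suffices to compare at most $t$ independent blocks of length at most $J$.

### C.2 Proof of Thm. 3

If $g$ is affine, then $r=0$, and Prop. 3 applies with $\beta_k=0$.

Otherwise, by continuity, there are $p,p'$ with $g(\frac{p+p'}2)\ne\frac12(g(p)+g(p'))$. Let $\mathcal M_+$ choose uniformly between $p$ and $p'$ at each step. Let $\mathcal M_-$ always use $\frac{p+p'}2$. Both are $1$-restart systems in $\mathcal S_\eta$, and they have the same observation law. Apply Lemma 3. ∎

### C.3 Proof of Thm. 4

Constants may depend on $g$ and $\eta$, and $t$ is large. Put
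$$\theta=\frac1{\log t},\qquad\eta'=\frac{\eta-\theta}{1-\theta},\qquad J=\lceil2\log^2t\rceil,\qquad x=\frac{\log t}{2(1-\eta')}.$$
Then $(1-\theta)(1-\eta')=1-\eta$ and $0\le\eta-\eta'\le\theta$. Since $\alpha$ is 2-Lipschitz on $[0,1/2]$,
$$e^{x(1-2\eta')}=t^{\alpha(\eta')}\le e^2\,t^{\alpha(\eta)}.$$

**Step 1: extracting coefficients.** Consider the polynomials of degree at most $J$, with the supremum norm on $[-1,1]$. By Markov's inequality [10], the functional that returns the coefficient of $u^i$ has norm at most $J^{2i}$.

By the Hahn–Banach and Carathéodory theorems, for $i=1,2$ it is represented by a finitely supported signed measure $\mu_i$ on $[-1,1]$ with $\|\mu_i\|\le J^{2i}$. In particular, $\mu_1(1)=\mu_2(1)=0$.

**Step 2: choosing a segment.** We find $p_0$ and $v$, with $p_0\pm v\in\Delta$, such that $h(u)=g(p_0+uv)$ satisfies $|\mu_2(h)|\ge c$.

Take a segment on which $\tilde h(w)=g(p+wv)$ is not affine. There is a smooth $\phi$, compactly supported in the interior of the segment, with $\int\tilde h\phi''\ne0$. Rescale $v$ so that $\operatorname{supp}\phi+[-1,1]$ also lies in the interior. The function
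$$\psi(u)=\int\tilde h(w+u)\phi(w)\,dw$$
is smooth on $[-1,1]$, and $\psi''(0)\ne0$.

The Chebyshev partial sums of $\psi$ of degree $J$ approximate it within $o(J^{-4})$, and their second derivatives at $0$ converge to $\psi''(0)$. Hence $\mu_2(\psi)\to\psi''(0)/2$ as $J\to\infty$. Since $\mu_2(\psi)=\int\mu_2(\tilde h(w+\cdot))\phi(w)\,dw$, some $w\in\operatorname{supp}\phi$ has $|\mu_2(\tilde h(w+\cdot))|\ge c$. Take $p_0=p+wv$.

**Step 3: a sequence that is visible only at lag zero.** For $|\zeta|<1$, define
$$\Psi(\zeta)=\exp\Big(-x\Big[\frac{1+\zeta}{1-\zeta}-(1-2\eta')\Big]\Big),\qquad A(\zeta)=\frac{\eta'\,(1-\Psi(\zeta))}{\eta'+(1-\eta')\zeta}=\sum_{k\ge0}a_k\zeta^k .$$
The denominator vanishes at $\zeta=-\eta'/(1-\eta')$, where $\Psi=1$. So $A$ is holomorphic in the disk, and its coefficients are real.

On the disk, $|\Psi|\le e^{x(1-2\eta')}$. On the unit circle, the denominator has modulus at least $1-2\eta'$. The maximum principle and Cauchy's estimates give
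$$|a_k|\le Ct^{\alpha(\eta')}\quad(k\ge0),\qquad a_0=1-e^{-2\eta'x}\ge\tfrac12 .\tag{4}$$

Let $S_\ell$ count the successes in the first $\ell$ of a sequence of independent trials with success probability $\eta'$. Put $\rho_\ell=\mathbb E\,a_{S_\ell}$. For $|z|<1$, let $\zeta(z)=\eta'z/(1-(1-\eta')z)$, which also lies in the disk. The generating function of the binomial probabilities gives
$$\sum_{\ell\ge0}\rho_\ell z^\ell=\frac{A(\zeta(z))}{1-(1-\eta')z}=1-\Psi(\zeta(z)).$$
Now
$$\operatorname{Re}\frac{1+\zeta(z)}{1-\zeta(z)}=1+2\eta'\operatorname{Re}\frac z{1-z}\ge1-\eta',$$
so $|\Psi(\zeta(z))|\le e^{-x\eta'}$. By Parseval's identity,
$$\sum_{\ell\ge1}\rho_\ell^2\le e^{-2x\eta'}.\tag{5}$$

**Step 4: the two systems.** On vectors $\mathbf u=(u_0,\dots,u_J)\in[-1,1]^{J+1}$, define the signed measure
$$\nu=a_0\,\mu_2^{(0)}+\sum_{k=1}^Ja_k\,\mu_1^{(0)}\otimes\mu_1^{(k)}.$$
A superscript names the coordinate on which a measure acts, and all other coordinates are set to $0$.

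The measure $\nu$ has total mass zero. By (4), $\|\nu\|\le V$, where $V=CJ^5t^{\alpha(\eta')}$ for some $C\ge1$. Let $\nu_\pm$ be its positive and negative parts, and set
$$\Pi_\pm=\Big(1-\frac{\|\nu\|}{2V}\Big)\delta_{\mathbf 0}+\frac{\nu_\pm}V .$$
These are finitely supported probability measures. Each gives weight at least $1/2$ to $\mathbf 0$, and $\Pi_+-\Pi_-=\nu/V$.

The regimes of $\mathcal M_\pm$ are the pairs $(\mathbf u,k)$ with $\mathbf u\in\operatorname{supp}\Pi_\pm$ and $0\le k\le J$. Regime $(\mathbf u,k)$ emits from $p_0+u_kv$. With probability $\theta$, the system restarts at $(\mathbf u',0)$ with $\mathbf u'\sim\Pi_\pm$. Otherwise, $k$ becomes $\min(k+1,J)$ with probability $\eta'$ and stays unchanged with probability $1-\eta'$.

Every regime is kept with probability at least $(1-\theta)(1-\eta')=1-\eta$. The chains are irreducible and aperiodic, and we start them in their stationary distributions.

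**Step 5: the values differ.** In stationarity, $\mathbf u\sim\Pi_\pm$ is independent of $k$. The law of $k$ is the same in both systems and gives weight at least $\theta$ to $0$.

Since $\mu_1(1)=\mu_2(1)=0$, the integral $\int h(u_k)\,d\nu$ equals $a_0\mu_2(h)$ for $k=0$ and vanishes for $k\ge1$. Therefore
$$|g(\mathcal M_+)-g(\mathcal M_-)|\ge\frac{\theta\,a_0\,|\mu_2(h)|}V\ge c\,t^{-\alpha(\eta)}(\log t)^{-11}.\tag{6}$$

**Step 6: the observations are close.** Consider a block $\sigma_0\dots\sigma_{m-1}$ of length $m\le J$. Put $y_s=v(\sigma_s)/p_0(\sigma_s)$. Since $p_0\pm v\in\Delta$, the vector $v$ vanishes outside the support of $p_0$. Under $p_0^{\otimes m}$, the $y_s$ are independent, centered and bounded by 1.

Given $\mathbf u$, the density of the block with respect to $p_0^{\otimes m}$ is
$$\mathbb E_S\prod_{s<m}(1+u_{S_s}y_s).$$
This is a polynomial of degree at most $J$ in $\mathbf u$. Integration against $\nu$ extracts exactly the coefficients of $u_0u_k$, for $0\le k\le J$, with weights $a_k$. Hence the block densities $f_\pm$ of the two systems satisfy
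$$f_+-f_-=\frac1V\sum_{s<s'}y_sy_{s'}\,\mathbb E\big[\mathbf 1\{S_s=0\}\,a_{S_{s'}}\big]=\frac1V\sum_{s<s'}y_sy_{s'}\,(1-\eta')^s\rho_{s'-s}.$$

The products $y_sy_{s'}$ are orthogonal and have norm at most 1. The weight on $\mathbf 0$ gives $f_-\ge1/2$. By (5), the Kullback–Leibler divergence between the two block laws is at most
$$\int\frac{(f_+-f_-)^2}{f_-}\,dp_0^{\otimes m}\le\frac{2Je^{-2x\eta'}}{V^2}\le\frac{2e^{-2x(1-\eta')}}{J^9}=\frac2{J^9\,t}.$$
Over at most $t$ blocks, the divergence is at most $2J^{-9}$. By Pinsker's inequality and Sec. C.1, the total variation distance between the observation laws tends to zero.

Lemma 3 and (6) now prove the theorem. The subtracted term is $O(\sqrt{\log t/t})$, which is negligible because $\alpha(\eta)<1/2$. ∎

### C.4 Proof of Thm. 5

Let $m=\lceil C_1\log t/\sqrt\eta\rceil$, and assume $E_m(g)>0$, since otherwise there is nothing to prove. By the duality of best approximation, there are finitely supported probability measures $\Pi_\pm$ on $\Delta$ that agree on all polynomials of degree at most $m$ and satisfy
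$$\int g\,d\Pi_+-\int g\,d\Pi_-=2E_m(g).$$
Let $\mathcal M_\pm$ draw a new distribution from $\Pi_\pm$ with probability $\theta=\eta$, and keep the current one otherwise. These are $\eta$-restart systems in $\mathcal S_\eta$.

Consider any event on a block of length $r\le J=\lceil2\log t/\eta\rceil$. Its probability, as a function $f$ of the block's distribution, has the form required in Lemma 2(b). So its probabilities in the two systems differ by at most
$$2E_m(f)\le CJ^{d-1}e^{-m^2/(4J)}.$$
We have $m^2/(4J)\ge C_1^2\log t/12$, and $J\le t$ for $t\ge\eta^{-C}$. For $C_1$ large, the difference is therefore at most $t^{-2}$.

By Sec. C.1, the observation laws are at distance at most $2/t$. Apply Lemma 3, using $(\eta t)^{-1/2}\le t^{-1/3}$ for $t\ge\eta^{-3}$. ∎

### C.5 Proof of Cor. 3

Part (a) follows from Thms. 2(b) and 5. Part (b) follows from Thms. 1 and 4.

For part (c), Jackson's theorem gives $E_m(g_{\rm abs})\le C/m$. On the segment
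$$\big(p(A,Y),p(A,N),p(B,Y),p(B,N)\big)=\tfrac14(1+u,\,1-u,\,1-u,\,1+u),\qquad|u|\le1,$$
we have $g_{\rm abs}=|u|$. Bernstein's theorem on the approximation of $|u|$ [10] then gives $E_m(g_{\rm abs})\ge c/m$. Apply Thms. 2(b) and 5. Their polynomially small terms are negligible compared with $\sqrt\eta/\log t$ once $t\ge\eta^{-C}$ with $C$ large. ∎
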